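# On the Computation of Equilibrium Prices to Second Order When Utilities Are Concave

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1967 Scarf [19] reported that an IBM 7094 had located the equilibrium of a six-commodity economy after looking at 913 price vectors. His main theorem finds, in any finite list of prices, a *primitive set* of neighboring vectors whose demands and activities can be combined to balance the markets. The error in the resulting equilibrium shrinks with the mesh $\delta$ of the list. To reduce it further, he ended with an averaging step that treats demand as linear across the primitive set.

That step is sound when demand is smooth. Utility functions with flat pieces defeat it, and the error can then be of order $\delta$. This paper shows that different columns and a different average make the error of order $\delta^2$ whenever utilities are concave, trades are bounded, and marginal utilities of income are bounded away from zero and infinity. Demand need not be continuous, but consumers must state their marginal utilities of income along with their demands. For a fixed number $n\ge3$ of commodities, accuracy $\varepsilon$ is then reached with
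$$O\big(\varepsilon^{-(n-2)/2}\log(1/\varepsilon)\big)$$
evaluations of demand. This is about the square root of the number used by the fastest search of a price grid, and no deterministic method has a smaller exponent.

Production is described, as in [19], by a matrix $A$ of activities, which includes the disposal activities $-e_1,\dots,-e_n$. Write $\mathbf 1=(1,\dots,1)$, and let $|\cdot|$ denote Euclidean length. The prices at which no activity is profitable form a polytope
$$P=\{\pi:\ \pi\cdot\mathbf 1=1,\ \pi A\le0\},$$
assumed to be nonempty.

Consumer $h$, for $h=1,\dots,H$, has an endowment $w_h$, a convex consumption set $X_h$, and a concave utility function $u_h$. A *report* at $\pi\in P$ gives, for each $h$, a bundle $\xi_h(\pi)=w_h+z_h(\pi)$ in $X_h$ and a positive number $\lambda_h(\pi)$ such that
$$\pi\cdot z_h(\pi)=0,\qquad \lambda_h(\pi)\big[u_h(x)-u_h(\xi_h(\pi))\big]\le\pi\cdot(x-w_h)\quad\text{for all }x\in X_h. \tag{1}$$
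Thus $\xi_h$ is a best affordable bundle and $1/\lambda_h$ is a marginal utility of income. Where several reports are possible, an arbitrary one is fixed.

**Boundedness Assumption.** A report exists at every $\pi\in P$, with $\lambda_h(\pi)\ge1$ and $\sum_h\lambda_h(\pi)|z_h(\pi)|\le L$ for a known constant $L>0$.

The assumption is mild. Let $u_h$ be continuous and concave on the nonnegative orthant, with $u_h(x+\mathbf 1)>u_h(x)$, and let $w_h>0$. Truncate consumption to the bundles $b+s\mathbf 1$, where $s\ge0$ and $b$ lies in a large cube $[0,R]^n$. The budget sets are then compact and uniformly bounded, and Kuhn–Tucker multipliers exist. Comparing $\xi_h$ with $0$ bounds the multipliers above. Comparing it with $\xi_h+\mathbf 1$ bounds them away from zero, so the budget binds. A change in the unit of utility gives $\lambda_h\ge1$.

An *$\varepsilon$-equilibrium* consists of prices $\pi\in P$, bundles $x_h\in X_h$, and activity levels $t\ge0$ that meet two conditions.

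1. Demand exceeds supply by at most $\varepsilon$ in each market: $\sum_h(x_h-w_h)-At\le\varepsilon\mathbf 1$.
2. Each $x_h$ is at least as good as every bundle that consumer $h$ can afford at $\pi$.

By (1), each $\pi\cdot(x_h-w_h)$ is nonnegative. Multiplying condition 1 by $\pi$ shows that consumers' overspending and producers' losses total at most $\varepsilon$. For $\varepsilon=0$ we therefore have a competitive equilibrium. If $0\in X_h$ and $w_h>0$, dividing bundles and activity levels by $1+\varepsilon/\min_{h,i}w_{hi}$ restores feasibility and all budgets, at a utility loss of order $\varepsilon$. This is the other customary notion of approximation.

Later work has not, to my knowledge, improved the accuracy of Scarf's construction at this level of generality. Extensions of his combinatorial theorem, such as Ivanov's [11], do not address accuracy. The approximation schemes of Deng, Papadimitriou and Safra [6] and of Garg, Tao and Végh [8] for a fixed number of goods search price grids of mesh proportional to $\varepsilon$. The fastest search of such a grid is the bisection of Chen and Deng [4], which examines on the order of $\varepsilon^{-(n-2)}$ points. Improving on Hirsch, Papadimitriou and Vavasis [10], they showed this to be optimal for general Lipschitz mappings.

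One could instead replace each utility function by one with $O(\varepsilon^{-n/2})$ linear pieces, using Dudley's theorem [7]. That count exceeds ours by nearly a factor of $1/\varepsilon$, and the new economy must still be solved. Rapid convergence is known for smooth mappings near a regular solution (Saigal [18]) and for randomly perturbed Lipschitz mappings (Attias et al. [2]). Our bounds need neither smoothness nor perturbation.

Several tools are borrowed. We lay the grid in Minty's coordinates for a monotone mapping [14], and treat the boundary of $P$ as in Robinson's normal map [17]. The columns are accuracy certificates in the sense of Nemirovski, Onn and Rothblum [15]. The covariance estimate of Lemma 3 is a relative of the transportation formula of Burachik, Sagastizábal and Svaiter [3]. Market demand is not monotone, and the task is to make these tools apply nonetheless.

Sections 2 through 4 give the construction, the theorem and the algorithm. Section 5 drops concavity and the multipliers. For convex preferences on bounded consumption sets, with budgets always spent, it obtains the exponent $(n-1)/2$ by a randomized method and for a slightly weaker notion of approximation. Section 6 contains examples and the lower bound.

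## 2. Preparing the Columns

We first need a rule for averaging reports made at different prices. Define the weighted excess demand
$$T(\pi)=\sum_h\lambda_h(\pi)z_h(\pi),$$
so that $\pi\cdot T(\pi)=0$ and $|T(\pi)|\le L$. Let $E$ denote the mean under a probability distribution on finitely many points of $P$, and put
$$\bar\pi=E\pi,\qquad \bar T=ET,\qquad \bar\lambda_h=E\lambda_h,\qquad \bar x_h=\frac{E[\lambda_h\xi_h]}{\bar\lambda_h},\qquad \bar z=\sum_h(\bar x_h-w_h). \tag{2}$$
Each consumer's bundles are thus averaged with that consumer's own weights.

**Lemma 1.** *The bundles $\bar x_h$ satisfy condition 2 at $\bar\pi$. Moreover,*
$$0\le\bar\pi\cdot\bar z\le\bar\pi\cdot\bar T,\qquad |\bar T-\bar z|\le L.$$

*Proof.* Concavity gives $E[\lambda_hu_h(\xi_h)]\le\bar\lambda_hu_h(\bar x_h)$. Taking means in (1), we obtain
$$\bar\lambda_h\big[u_h(x)-u_h(\bar x_h)\big]\le\bar\pi\cdot(x-w_h)\qquad\text{for all }x\in X_h.$$
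This proves condition 2. The choice $x=\bar x_h$ gives $\bar\pi\cdot(\bar x_h-w_h)\ge0$. Finally,
$$\bar T-\bar z=\sum_h(\bar\lambda_h-1)(\bar x_h-w_h).$$
Since $\bar\lambda_h\ge1$, this vector has nonnegative value at $\bar\pi$, and its length is at most $E\sum_h\lambda_h|z_h|\le L$. ∎

Overspending is therefore controlled by the single number $\bar\pi\cdot\bar T$, which is minus the covariance of $\pi$ and $T$. It is of second order if *both* vary little. A grid of prices controls only $\pi$.

Two applications of (1) show, however, that $(\pi-\pi')\cdot(T(\pi)-T(\pi'))\le0$. This suggests laying the grid on the values of $\pi-T(\pi)/L$, which controls both. We need only an approximate inverse of this mapping.

**Lemma 2.** *Let $y\in\mathbb R^n$ and $0<\delta\le1$. From at most $\lceil 3n\ln(4(2+|y|)/\delta^2)\rceil$ reports one can construct a probability distribution on the quoted prices such that*
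$$E\big[(\pi-T(\pi)/L-y)\cdot(\pi-q)\big]\le\delta^2/2\qquad\text{for every }q\in P. \tag{3}$$

*Proof.* Put $F(\pi)=\pi-T(\pi)/L-y$ and $\alpha=\delta^2/(4(2+|y|))$. Measure volume in the affine hull of $P$, and start with $P_0=P$.

At step $s$, obtain a report at the centroid $\pi^s$ of $P_{s-1}$. If $F(\pi^s)\cdot(\pi^s-q)$ vanishes for all $q\in P$, stop and use $\pi^s$ alone. Otherwise let
$$P_s=\{q\in P_{s-1}:\ F(\pi^s)\cdot(\pi^s-q)\ge0\}.$$
By Grünbaum's theorem [9], a hyperplane through the centroid of a convex body leaves at least $1/e$ of the volume on each side. After $N=\lceil3n\ln(1/\alpha)\rceil$ steps, therefore, $\operatorname{vol}P_N<\alpha^n\operatorname{vol}P$.

For any $q\in P$, the subset $q+\alpha(P-q)$ of $P$ has greater volume than $P_N$. One of its points, $q+\alpha(q'-q)$, was thus discarded at some step $s$. Since $|F|\le2+|y|$ and $|q'-q|\le2$,
$$F(\pi^s)\cdot(\pi^s-q)<\alpha F(\pi^s)\cdot(q'-q)\le\delta^2/2.$$
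The minimax theorem now supplies one distribution on the steps that satisfies (3) for all $q$. It can be found by linear programming. ∎

We call this distribution the *column* of $y$.

Take vectors $y^j$ in the plane $y\cdot\mathbf 1=1$, and weights $\theta_j\ge0$ with sum one. Mix their columns with these weights and form the averages (2). Let $\operatorname{pr}$ denote orthogonal projection onto the vectors with coordinate sum zero. The role of Scarf's linear equations is played by
$$\sum_j\theta_jy^j=\Psi(\theta),\qquad\text{where}\quad\Psi(\theta)=\bar\pi-\operatorname{pr}(\bar T-\bar z)/L. \tag{4}$$
The function $\Psi$ is continuous, because the denominators $\bar\lambda_h$ are at least one. Its values lie in the same plane as the $y^j$, and $|\Psi|\le2$ by Lemma 1.

**Lemma 3.** *Suppose that (4) holds and that the vectors $y^j$ with $\theta_j>0$ are within $\delta$ of one another. Then $\bar\pi$ and the $\bar x_h$, with suitable activity levels, form an $L\delta^2$-equilibrium.*

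*Proof.* Choose $y=y^j$ with probability $\theta_j$, and then draw $\pi$ from the column of $y^j$. Inequality (3) holds for this joint distribution. Let $\bar y=Ey$, and split $\pi-q$ into $(\pi-\bar\pi)+(\bar\pi-q)$.

Since $\pi\cdot T(\pi)=0$, we have $E[-T\cdot(\pi-\bar\pi)]=\bar\pi\cdot\bar T$. Since $\bar\pi-q$ has coordinate sum zero, (4) gives
$$(\bar\pi-\bar T/L-\bar y)\cdot(\bar\pi-q)=(q-\bar\pi)\cdot\bar z/L.$$
Hence (3) becomes
$$E\big[(\pi-y)\cdot(\pi-\bar\pi)\big]+\frac{\bar\pi\cdot\bar T+(q-\bar\pi)\cdot\bar z}{L}\le\frac{\delta^2}{2}. \tag{5}$$
The first term equals
$$E|\pi-\bar\pi|^2-E\big[(y-\bar y)\cdot(\pi-\bar\pi)\big]\ \ge\ -\tfrac14E|y-\bar y|^2\ \ge\ -\delta^2/4.$$
As $\bar\pi\cdot\bar T\ge\bar\pi\cdot\bar z$, we conclude that $q\cdot\bar z\le L\delta^2$ for every $q\in P$.

Every nonzero solution of $qA\le0$ is nonnegative, and so is a positive multiple of a point of $P$. By Farkas's lemma, $\bar z-L\delta^2\mathbf 1=At$ for some $t\ge0$. This gives condition 1, and Lemma 1 gives condition 2. ∎

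## 3. The Main Theorem

Our list is drawn from the enlarged simplex
$$S=\{y:\ y\cdot\mathbf 1=1,\ y_i\ge-3\text{ for all }i\}.$$
A *subsimplex* is a nonempty set $\{y\in S:y\ge a\}$, where all $a_i\ge-3$. Call it *vacant* if no vector of the list exceeds $a$ in every coordinate. The *mesh* of the list is the largest diameter of a vacant subsimplex.

**Definition.** A set of $n$ vectors from the list is *primitive* if the subsimplex determined by their coordinatewise minimum is vacant.

This is Scarf's definition. His slack vectors will not be needed, because our primitive set stays away from the boundary.

**Theorem 1.** *Let utilities be concave and let the Boundedness Assumption hold. Take any finite list in $S$ with mesh at most $\delta\le1/4$, no two of whose vectors agree in any coordinate, and attach to it the columns of Lemma 2. Then (4) has a solution supported on a primitive set. The prices and bundles (2) given by this solution, with suitable activity levels, form an $L\delta^2$-equilibrium.*

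*Proof.* Let $Y=\{y:y\cdot\mathbf 1=1,\ |y|\le5/2\}$. A vacant subsimplex that meets $Y$ is too small to touch the boundary of $S$.

We first show that the list vectors in such a subsimplex belong to one primitive set. Lower $a_1,\dots,a_n$ in turn, each as far as vacancy permits. The boundary is never reached, so the $i$th face is stopped by a list vector whose $i$th coordinate equals $a_i$ and whose other coordinates exceed those of $a$. These $n$ vectors are distinct and form a primitive set. Any list vector in the final subsimplex lies on one of its faces. Because coordinates are distinct, it is one of these $n$.

For $y\in Y$, put
$$s(y)=\max_j\min_i\,(y^j_i-y_i)\le0,$$
and let $C_j$ be the closed set of $y\in Y$ at which $j$ attains the maximum. The subsimplex $\{y'\in S:y'\ge y+s(y)\mathbf 1\}$ is vacant. It contains $y$ and every $y^j$ for which $y\in C_j$. These $y^j$ therefore lie within $\delta$ of $y$ and belong to one primitive set.

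By compactness, there is a $\beta\in(0,1/4]$ such that any of the sets $C_j$ that come within $\beta$ of a single point of $Y$ have a point in common. Define continuous weights $\theta_j(y)$ with sum one, proportional to $\max\{0,\beta-\operatorname{dist}(y,C_j)\}$ and zero when $C_j$ is empty. The vectors with positive weight belong to one primitive set and lie within $\delta+\beta\le1/2$ of $y$.

Since $|\Psi|\le2$, the continuous mapping
$$y\longmapsto y-\sum_j\theta_j(y)y^j+\Psi(\theta(y))$$
takes $Y$ into itself. Brouwer's theorem gives a fixed point, at which (4) holds. Lemma 3 completes the proof. ∎

The construction also admits consumers known only through their demand, as in [19]. Let $z_0$ be their excess demand, bounded and satisfying $\pi\cdot z_0(\pi)=0$. Increase $L$ by $\sup|z_0|$, leave $T$ unchanged, and add $Ez_0$ to $\bar z$. We still have $|\Psi|\le2$, so the primitive set exists as before.

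Taking $q=\bar\pi$ in (5), and using $\bar\pi\cdot\bar T\ge0$, gives $E|\pi-\bar\pi|^2\le2\delta^2$. The only new term in the bound on $q\cdot\bar z$ is
$$\bar\pi\cdot Ez_0=E\big[(\bar\pi-\pi)\cdot z_0\big]\le\sqrt2\,\delta\sup|z_0|.$$
Thus a first-order error arises only from these consumers. When they are the whole economy and $z_0$ is continuous, every limit point of $\bar\pi$ as $\delta\to0$ is an equilibrium price vector, which is Scarf's conclusion.

## 4. The Algorithm

Lemma 3 asks only that the vectors in use be close together. We may therefore choose a regular list and search it by bisection, following Chen and Deng [4], constructing a column only when it is needed.

**Theorem 2.** *Let $n\ge3$, let utilities be concave, and let the Boundedness Assumption hold. For $0<\varepsilon\le L/16$, a deterministic algorithm finds an $\varepsilon$-equilibrium from at most*
$$C_n\,(L/\varepsilon)^{(n-2)/2}\log(L/\varepsilon)$$
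*reports, where $C_n$ depends only on $n$.*

*Proof.* Put $d=n-1$ and $\delta=\sqrt{\varepsilon/L}$. Give the plane $y\cdot\mathbf 1=1$ orthonormal coordinates with origin $\mathbf 1/n$. The values of $\Psi$ lie within distance 2 of this origin.

Let $D$ be the least power of two with $6\sqrt d/D\le\delta$. Divide $[-3,3]^d$ into $D^d$ equal cubes, and triangulate them in the standard manner [13]. Every simplex has diameter at most $\delta$. Let $\theta(y)$ be the barycentric weights of $y$, and put
$$G(y)=y-\Psi(\theta(y)).$$
By Lemma 3, it is enough to find a zero of this continuous mapping.

On the boundary of the large cube, $y$ is at distance at least 3 from the origin, so $G$ has degree one. Construct the columns of all grid points on that boundary. Thereafter we maintain a box on whose boundary $G$ is known, does not vanish, and has odd degree.

Cut the box in half, taking the coordinate directions in rotation, and construct the missing columns on the cut. They determine $G$ on the cut. If $G$ vanishes there, stop. Otherwise the boundary values determine the degrees of the two halves. Their sum is odd, and we keep the half of odd degree. If we never stop, we arrive at a single small cube. It contains a zero, and all its columns are known.

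The original boundary contains at most $2d(D+1)^{d-1}$ grid points. Every $d$ cuts halve the side of the box, so the cuts contain at most
$$d\sum_{k\ge0}(2D/2^k)^{d-1}\le2d(2D)^{d-1}$$
grid points in all. Since $D\le12\sqrt d/\delta$, and each column costs $O(\log(1/\delta))$ reports for fixed $n$, the bound follows. ∎

The saving extends to exact real arithmetic when $A$ and $H$ are fixed. A column needs only centroids and a linear program in fixed dimension, with $O(\log(1/\delta))$ constraints. For a randomly chosen direction, Sard's theorem shows that the parity of a degree is almost surely that of the number of boundary points where $G$ points in that direction. On each simplex, $G$ is a rational function of bounded degree. Counting these points, or testing for a zero, thus takes a bounded number of operations per simplex by Tarski's decision method [20]. The total work is within a power of the logarithm of the bound in Theorem 2, the answer being algebraic in the reported numbers.

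## 5. Preferences That Are Merely Convex

Much of the saving survives without concavity and without the multipliers. In this section we assume instead that:

- each $u_h$ is quasi-concave;
- each $X_h$ is convex and lies within distance $R$ of $w_h$;
- at every $\pi\in P$ a best affordable bundle exists, and every such bundle exhausts the budget.

A consumer who is quoted a price names a best bundle, by a fixed rule, and ranks it against those named earlier.

Call $x\in X_h$ *$\eta$-acceptable* at $\pi$ if $|\pi\cdot(x-w_h)|\le\eta$ and $x$ is at least as good as every bundle costing at most $\pi\cdot w_h-\eta$. Such bundles form a convex set. If $\pi$ moves by $\delta$, they remain $(\eta+R\delta)$-acceptable.

The plan is to let one answer serve for many grid points. We use the sampling technique of Kane, Lovett, Moran and Zhang [12].

Fix a consumer and $0<\delta\le1$, and put $\eta=R\delta$. Suppose that bundles $x^l$ have been named at prices $\pi^l$. Say that $x^j$ *serves* $\pi$ if $\pi\cdot(x^j-w_h)\le\eta$ and $\pi$ is within $\delta$ of the convex hull of
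$$\{\pi^l:\ u_h(x^l)\le u_h(x^j)\}.$$

In that case $x^j$ is $\eta$-acceptable at $\pi$. Indeed, a bundle $x$ with $\pi\cdot(x-w_h)\le-\eta$ is affordable at a point of this hull, and hence at one of these $\pi^l$. It follows that $u_h(x)\le u_h(x^l)\le u_h(x^j)$. If $\pi\cdot(x^j-w_h)<-\eta$, the same argument makes $x^j$ a best bundle at some $\pi^l$ with income left over, which is excluded.

**Lemma 4.** *Let $n\ge3$. In any finite sequence of quoted prices contained in $f$ affine subspaces of dimension $n-2$, all but at most $C'_nf\delta^{-(n-1)/2}$ are served using only the answers at the other prices. Here $C'_n$ depends only on $n$.*

*Proof.* Call a sequence *spreading* if each term is more than $\delta$ from the convex hull of its predecessors. Consider a spreading sequence in one of the subspaces, and take the points of that subspace within distance one of the hull of the terms so far. Each new term enlarges this set by at least a cap of height $\delta$ of a unit ball. Such a cap has $(n-2)$-dimensional volume of order $\delta^{(n-1)/2}$, while the whole set lies in a ball of radius two. A spreading sequence in the $f$ subspaces therefore has $O(f\delta^{-(n-1)/2})$ terms.

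Now order the given prices by nondecreasing utility. Mark $\pi^i$ if it is more than $\delta$ from the hull of its predecessors. These prices form a spreading sequence.

Mark $\pi^i$ also if $\pi^i\cdot(x^j-w_h)>\eta$ for every $j>i$. These prices too form a spreading sequence, because $\pi^j\cdot(x^j-w_h)=0$ and $|x^j-w_h|\le R$.

An unmarked $\pi^i$ is within $\delta$ of the hull of its predecessors, and has $\pi^i\cdot(x^j-w_h)\le\eta$ for some $j>i$. It is served by that $x^j$. ∎

**Theorem 3.** *Under the assumptions of this section, let $n\ge3$ and $0<\varepsilon\le HR/2$. A randomized algorithm finds prices in $P$, activity levels, and $(\varepsilon/H)$-acceptable bundles that satisfy condition 1. The expected number of prices quoted to each consumer is at most*
$$C\,(HR/\varepsilon)^{(n-1)/2}\log^2(HR/\varepsilon),$$
*where $C$ depends only on $A$.*

*Proof.* Use the grid of Section 4, with $\delta=\varepsilon/((3\sqrt d+3)HR)$. Let $\pi(y)$ be the point of $P$ nearest to $y$. To each grid point $y$ that is examined, assign bundles $x_h(y)$ that are $\eta$-acceptable at $\pi(y)$, and set
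$$G(y)=y-\pi(y)-\frac1{HR}\operatorname{pr}\sum_h\big(x_h(y)-w_h\big).$$
Extend $G$ linearly over the simplices. The point $y-G(y)$ is within distance 2 of the origin, so bisection again finds a zero. Let it have weights $\theta_j$ on the vertices $y^j$.

Let $\bar\pi$ and $\bar x_h$ now be the ordinary averages of $\pi(y^j)$ and $x_h(y^j)$, and put $\bar z=\sum_h(\bar x_h-w_h)$. Each $\pi(y^j)$ is within $\delta$ of $\bar\pi$. Hence $\bar x_h$ is $2\eta$-acceptable at $\bar\pi$, and $2\eta\le\varepsilon/H$.

For $q\in P$ we have $(y^j-\pi(y^j))\cdot(q-\pi(y^j))\le0$. Also $|y^j-\pi(y^j)|\le3\sqrt d+1$. The equation $G=0$ then gives
$$q\cdot\bar z\le\bar\pi\cdot\bar z+(3\sqrt d+1)HR\delta\le\varepsilon,$$
and Farkas's lemma supplies the activity levels.

It remains to assign the bundles. There are $O(\log(1/\delta))$ cuts and initial faces. If $P$ has $f$ faces, projection onto $P$ has at most $f$ affine pieces. The prices belonging to one cut thus lie in $f$ affine subspaces of dimension $n-2$. Let $m$ be the bound of Lemma 4, rounded up.

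For each consumer, draw $2m$ points independently and uniformly from the grid points of the cut that still lack a bundle. Quote their prices, assign a bundle to every such grid point whose price is now served, and repeat. Among $2m+1$ independent draws, at most $m$ are not served by the others. By symmetry, each round at least halves the expected number of remaining points. The expected number of rounds per cut is therefore $O(\log(1/\delta))$, which gives the bound. ∎

This exponent is below $n-2$ when $n\ge4$. Here only the number of questions is reduced, since every grid point on a cut must still be processed.

## 6. Some Examples

A small example shows why the original columns are accurate only to first order. Take two goods, with disposal and the activities $(1,-2)$ and $(-2,1)$. Then $P$ consists of the prices $(p,1-p)$ with $1/3\le p\le2/3$. A single consumer owns $(1,1)$ and has utility $ax_1+(1-a)x_2$ on the nonnegative orthant, where $1/3<a<2/3$.

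The best affordable utility is at least $1+|p-a|$, while a bundle satisfying condition 1 has utility at most $1+\varepsilon$. An $\varepsilon$-equilibrium thus requires $|p-a|\le\varepsilon$. But demand is $(1/p,0)$ for $p<a$ and $(0,1/(1-p))$ for $p>a$. Scarf's matrix is consequently the same for all $a$ between two adjacent grid prices, and no price computed from it can guarantee an error below half their spacing.

Our second family of examples shows that the exponent of Theorem 2 is the right one.

**Theorem 4.** *For each $n\ge3$ there is a $c_n>0$ with the following property. Let $\varepsilon/L\le c_n$. Suppose that a deterministic algorithm uses reports to find the prices of an $\varepsilon$-equilibrium in every pure exchange economy with $n$ consumers, concave utilities, and constant $L$ in the Boundedness Assumption. Then in some such economy it asks for at least*
$$c_n(L/\varepsilon)^{(n-2)/2}$$
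*reports. This remains true if reports include utility levels and condition 2 may fail by $\varepsilon$ in utility.*

Papadimitriou and Yannakakis [16] also transferred a lower bound from fixed points to economies, measuring error by excess demand. Here we need concave utilities with uniform bounds. We combine a decomposition like Debreu's [5] with Afriat's construction of a utility function [1].

*Proof.* Changing the units of all commodities and utilities by a common factor multiplies $L$ and $\varepsilon$ alike. It is therefore enough to treat one value of $L$, depending only on $n$.

Here $P$ is the whole price simplex. Let $\rho:P\to P$ have Lipschitz constant at most $M$, where $M\ge1$, and let all its coordinates be at least $1/(2n)$. Put $K=8n^2M^2$. For $h=1,\dots,n$, take $X_h=\mathbb R^n_+$ and $w_h=2\cdot\mathbf 1$, and define
$$v_h(\pi)=\tfrac12|\pi-e_h|^2,\qquad V_h(\pi)=-\frac{e^{-Kv_h(\pi)}}{2nK},\qquad \lambda_h(\pi)=2n\rho_h(\pi)e^{Kv_h(\pi)},$$
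$$z_h(\pi)=\rho_h(\pi)\big[e_h-\pi-(\pi\cdot(e_h-\pi))\mathbf 1\big].$$
Then $\pi\cdot z_h=0$, $w_h+z_h\ge0$, and $1\le\lambda_h\le2ne^K$.

Given $\pi,q\in P$, write $s=v_h(\pi)-v_h(q)$. Direct calculation gives
$$q\cdot z_h(\pi)=\rho_h(\pi)\big(s+\tfrac12|q-\pi|^2\big),\qquad \lambda_h(q)\big[V_h(\pi)-V_h(q)\big]=\rho_h(q)\,\frac{1-e^{-Ks}}{K}. \tag{6}$$
Put $\kappa=\rho_h(\pi)/\rho_h(q)$. Maximizing over $s$, and using $\ln\kappa\le\kappa-1$, we find
$$\frac{1-e^{-Ks}}K-\kappa s\le\frac{1-\kappa+\kappa\ln\kappa}K\le\frac{(\kappa-1)^2}K\le\frac\kappa2|q-\pi|^2.$$
The last step holds because $K\rho_h(\pi)\rho_h(q)/2\ge M^2$. Thus the second quantity in (6) never exceeds the first.

It follows that the concave, nondecreasing function
$$u_h(x)=\min_{q\in P}\Big[V_h(q)+\frac{q\cdot(x-w_h)}{\lambda_h(q)}\Big]$$
takes the value $V_h(\pi)$ at $w_h+z_h(\pi)$. The term $q=\pi$ then gives (1). The Boundedness Assumption holds with a constant depending only on $n$ and $M$. A report, including utility levels, costs one evaluation of $\rho$.

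Now suppose that $u_h(x_h)\ge V_h(\pi)-\varepsilon$ for all $h$, and that $\sum_h(x_h-w_h)\le\varepsilon\mathbf 1$. By (6) and the definition of $u_h$,
$$q\cdot(x_h-w_h)\ge\rho_h(q)\frac{1-e^{-Ks}}K-2ne^K\varepsilon\qquad\text{for all }q\in P.$$
Here $|s|\le\min(1,2|q-\pi|)$, so that $(1-e^{-Ks})/K\ge s-2Ke^K|q-\pi|^2$. Also $s=(q-\pi)\cdot(e_h-\pi)-\frac12|q-\pi|^2$.

Sum over $h$, using $\sum_h\rho_h(q)(e_h-\pi)=\rho(q)-\pi$ and $|\rho(q)-\rho(\pi)|\le M|q-\pi|$. The result is
$$(q-\pi)\cdot(\rho(\pi)-\pi)\le C\big(|q-\pi|^2+\varepsilon\big),$$
where $C\ge1$ depends only on $n$ and $M$. The choice $q=\pi+(\rho(\pi)-\pi)/(2C)$ yields
$$|\rho(\pi)-\pi|\le2C\sqrt\varepsilon. \tag{7}$$

We now use the lower bound of Chen and Deng [4]. For each $d\ge2$ there are positive constants $M_0$ and $c_0$ with the following property for all small $\gamma$. Any deterministic algorithm that finds a point $p$ with $|g(p)-p|\le\gamma$, for every $M_0$-Lipschitz mapping $g$ of $[0,1]^d$ into itself, needs at least $c_0\gamma^{-(d-1)}$ evaluations in the worst case.

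Take $d=n-1$. Fix an affine embedding $J$ of the cube into the part of $P$ where all coordinates are at least $1/(2n)$. Fix also a Lipschitz mapping $r$ from $P$ to the cube such that $r\circ J$ is the identity, and let $\rho=J\circ g\circ r$. Then $M$ depends only on $n$, and each report costs one evaluation of $g$. By (7), the point $p=r(\pi)$ satisfies
$$|g(p)-p|=|r(\rho(\pi))-r(\pi)|=O(\sqrt\varepsilon).$$
The algorithm therefore needs at least a constant times $\varepsilon^{-(n-2)/2}$ reports. ∎

For concave utilities under the Boundedness Assumption, Theorems 2 and 4 determine the deterministic number of reports, for each fixed $n\ge3$, up to one logarithmic factor. I do not know whether that factor can be removed, or whether the exponent $(n-1)/2$ is the best possible for preferences that are merely convex.
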